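# On Achievable Regret with Many Arms: Two Instances Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with many arms and no structure, and ask which regret bounds can be achieved. Zhu and Nowak answered this question for bounds that depend only on the fraction of best arms. We answer it for bounds that may depend on *all* the means. We require only that the bound ignore the labels of the arms, change by at most a constant factor when the gaps and their multiplicities do, and cover the cost of comparing two arms. Up to a polylogarithmic factor in the horizon, such a bound is achievable if and only if it is achievable on every *pair* of instances presented with shuffled labels. The factor does not depend on the number of arms. The condition on pairs is explicit, and gives a formula for the price of adaptation. It follows that any number of pairwise compatible guarantees of this kind can be met by one algorithm, with no cost in their number. The known Pareto frontier for multiple best arms, its gap-dependent refinement, and several cases of free adaptation follow by evaluating the formula.

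## 1 Introduction

A bandit algorithm divides a limited number of rounds between learning and collecting reward. When there are too many arms to try each once, as in recommendation from a large catalogue, it must also decide how many arms to look at. Without structure relating the arms, this decision has no uniformly good answer. Zhu and Nowak [29] made this precise for instances with $n$ arms, $m$ of which are best. If $n/m\approx T^\alpha$, where $T$ is the horizon, a learner that knows $\alpha$ can achieve regret of order $T^{(1+\alpha)/2}$. A learner that knows neither $\alpha$ nor the best mean must settle for one of the Pareto optimal exponents $\min\{\max\{\beta,1+\alpha-\beta\},1\}$, with $\beta\in[1/2,1]$.

The fraction of best arms is only one measure of hardness. Other guarantees involve the smallest gap [10], the sum of inverse gaps [21], quantiles [7], the tail of the distribution of means [3, 28], or knowledge of the best mean [4, 6]. Each comes with its own algorithm and analysis, and to our knowledge there is no general way to tell which of them can hold together. We address the question behind them: *given a function $B$ of the instance, is there an algorithm whose regret is at most $B$ everywhere?*

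### 1.1 Contributions and paper organization

In Section 2 we define a broad class of regret bounds and an explicit test for them, consisting of one inequality for each instance and one for each pair. In Section 3 we give an algorithm that achieves every bound passing the test, up to a polylogarithmic factor. In Section 4 we show that the test is necessary, even for a learner that knows the instance to be a relabeling of one of two given ones. This yields our main result, Theorem 3: *two-instance lower bounds are the only obstruction to adaptation*. We also show that this fails by a polynomial factor without our regularity assumption. Section 5 gives applications and Section 6 concludes. Proofs are in the Appendix.

### 1.2 Related work

**Large action spaces.** De Heide et al. [10] give gap-dependent bounds when the fraction of best arms is known, and show that one cannot adapt to it. Ji et al. [18, 19] determine the minimax regret for every known $m$ and extend the impossibility of adaptation. Katz-Samuels and Jamieson [20] study the identification of one good arm among many; our search cost $H$ is a regret analogue of their sample complexity.

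**Adaptivity to unknown parameters.** Pareto frontiers are known for unknown smoothness [25, 17], an unknown number of best arms [29], unknown dimension [30], and nested policy classes [26]. Each concerns a particular nested family of classes. Lattimore [22] characterizes the achievable worst-case regrets against individual arms. Those bounds depend on the labels, so his result is complementary to ours. General methods for combining algorithms [1, 9] pay polynomially in the number of algorithms.

**General characterizations.** Asymptotically optimal regret on a fixed instance is described in [21, 15], and [23] gives finite-time counterparts for nearly minimax algorithms. These results do not address horizons shorter than the number of arms. The decision-estimation coefficient [13] describes the minimax regret of a class, up to an estimation complexity. Comparison with a learner that knows the instance up to relabeling is standard in best-arm identification [8, 27, 2], and our lower bound adapts the arm-swapping arguments of [27, 14]. The closest analogue of our theorem is in statistics: for linear functionals over convex classes, two-point moduli determine both the minimax risk [11] and the cost of adaptation [5].

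## 2 Problem statement and notation

Fix the number of arms $n$ and a horizon $T\ge3$, both known to the learner. An instance is a vector $\mu\in[0,1]^n$. Pulling arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward; our upper bounds hold for all 1-sub-Gaussian rewards. We write $\mu_\star=\max_i\mu_i$ and $\Delta_i=\mu_\star-\mu_i$, and let $m_\mu(\varepsilon)$ be the number of arms with $\Delta_i\le\varepsilon$. The regret is $R_T(\mu)=\mathbb E\sum_{t\le T}\Delta_{A_t}$, where $A_t$ is the arm pulled in round $t$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

**Three costs.** The *comparison cost* and the *search cost* of an instance are
$$
D(\mu)=\max\Big\{1,\max_{i:\Delta_i>0}\min\{1/\Delta_i,\,T\Delta_i\}\Big\},\qquad
H(\mu)=\min_{\varepsilon\ge0}\Big\{\varepsilon T+\frac1{m_\mu(\varepsilon)}\sum_{i:\Delta_i>\varepsilon}\frac1{\Delta_i}\Big\}.
$$
The first is the regret of comparing a single arm with a best arm, and never exceeds $\sqrt T$. The second is the regret of searching for an $\varepsilon$-optimal arm and then playing it.

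Inspecting every arm closely enough to notice a mean of $\mu_\star+\delta$ costs about
$$
W_\mu(\delta)=\sum_{j=1}^n\frac{\Delta_j}{(\delta+\Delta_j)^2}.
$$
For an instance $\mu'$ with $\mu'_\star>\mu_\star$, we define the *exclusion cost*
$$
X(\mu,\mu')=\Big(\sum_{i:\,\mu_i\ne\mu_i'}\frac1{W_\mu(\delta_i)}\Big)^{-1},\qquad \delta_i=\mu'_\star-\min\{\mu_i,\mu_i'\},
$$
with $X=0$ if all gaps of $\mu$ vanish. It measures the regret paid on $\mu$ to rule out a relabeling of $\mu'$. Each changed arm offers one chance to do so.

**Definition 1.** A *benchmark* is a permutation-invariant function $B:[0,1]^n\to[1,\infty]$ with $B\ge D$. Two instances $\mu,\mu'$ are *similar* if $\mu_\star=\mu'_\star$ and, for all $0\le x_1\le x_2$,
$$
\#\{i:\Delta_i\in[x_1,x_2]\}\le 50\,\#\{i:\Delta'_i\in[x_1/4,4x_2]\},
$$
and the same holds with $\mu$ and $\mu'$ exchanged. Let $B^+(\mu)$ be the supremum of $B$ over the instances similar to $\mu$. The benchmark is *$\kappa$-stable* if $B^+\le\kappa B$.

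The number of best arms, the smallest positive gap, $\sum_{\Delta_i>0}1/\Delta_i$, $D$ and $H$ all change by at most constant factors between similar instances (Lemma 5). Benchmarks built from them by a fixed number of sums, products, powers, minima and maxima are therefore stable. No monotonicity is assumed, and the dependence on $\mu_\star$ is arbitrary. The value $\infty$ imposes no requirement, and so encodes prior knowledge.

**Definition 2.** A benchmark $B$ is *feasible* if:

- **(F1)** $H(\mu)\le B(\mu)$ for every $\mu$;
- **(F2)** whenever $a=\mu'_\star-\mu_\star\ge2/\sqrt T$, we have $X(\mu,\mu')\le B(\mu)$ or $aT\le B(\mu')$.

Condition (F2) says that the learner can afford either to exclude $\mu'$ or to ignore it. The smallest factor $\Phi(B)\ge1$ for which $\Phi(B)B$ is feasible is
$$
\Phi(B)=\max\Bigg\{1,\ \sup_\mu\frac{H(\mu)}{B(\mu)},\ \sup_{\mu'_\star-\mu_\star\ge2/\sqrt T}\min\Big\{\frac{X(\mu,\mu')}{B(\mu)},\frac{T(\mu'_\star-\mu_\star)}{B(\mu')}\Big\}\Bigg\}.\tag{1}
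$$

## 3 An adaptive algorithm

Our algorithm, `Audit`, takes a benchmark as input. It keeps a *champion* arm and a lower confidence bound $y$ on the champion's mean. It explores for as long as the data leave room for an instance on which the champion would be unacceptable.

Exploration is done by the subroutine `Survey`, which measures random arms at a range of precisions. As in successive elimination [12], an arm is dropped once it is visibly below $y$. We set $\ell=\lceil10^4\log T\rceil$ and $L=10^9\ell$.

> **Algorithm 1:** `Survey`
>
> **Input:** level $y$, budget $b$, maximal depth $K$.
>
> 1. Set the quotas $q_j=L\lceil b2^{-j}\rceil$ for $0\le j\le K$.
> 2. For $k=K,K-1,\dots,0$, run *pass* $k$ by repeating the following.
>    - Draw an arm uniformly at random, with replacement.
>    - For depths $j=0,\dots,k$: pull it $\ell4^j$ times, and let $\hat x$ be the average of these pulls, rounded to the nearest multiple of $2^{-j}/16$. If $\hat x\le y-2^{-j}$ or $j=K$, give the draw the *label* $j$ and go no deeper.
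>    - Record the interval $[\hat x-2^{-j}/16,\ \hat x+2^{-j}/16]$ for the last depth $j$ reached.
>    - End the pass if some label $j$ has been given $q_j$ times in it, or if $k<K$ and it has made $4P_{k+1}$ draws. Here $P_k$ denotes the number of draws in pass $k$.

For an instance $\nu$ and an interval $I$, let $F_\nu(I)$ be the fraction of arms with mean in $I$. A sequence of $P$ real numbers is *typical* for $\nu$ if, for every interval $I$, the number $c(I)$ of its terms in $I$ satisfies
$$
c(I)\le2PF_\nu(I)+\ell\qquad\text{and}\qquad PF_\nu(I)\le2c(I)+\ell.\tag{2}
$$
We call $\nu$ *consistent* with a survey if, in every pass, one can choose a point from each recorded interval so that the resulting sequence is typical for $\nu$.

> **Algorithm 2:** `Audit`
>
> **Input:** horizon $T$ and benchmark $B$. Halt as soon as $T$ pulls have been made.
>
> 1. Set $y=0$ and choose any champion.
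> 2. For $t=1,4,16,\dots$ with $t\le T$, run *stage* $t$ as follows. For $b=1,2,4,\dots$:
>    - Set $\eta=\max\{b,\sqrt t\}/t$ and run `Survey`$(y,b,\log_2(1/\eta))$.
>    - If the largest recorded left endpoint exceeds $y$, make it the new $y$ and make its arm the champion.
>    - End the stage unless some $\nu$ consistent with this survey satisfies
>    $$\nu_\star-y>16\max\{\eta,\ B^+(\nu)/t\}.\tag{3}$$
> 3. Play the champion in all remaining rounds.

A stage starts with $\eta=t^{-1/2}$ and continues only if $\eta<1/16$. Hence $K=\log_2(1/\eta)$ is always an integer between $0$ and $\log T$.

### 3.1 Analysis and discussion

There are two difficulties. First, the learner does not know $\mu_\star$, so it does not know what its exploration costs. The stages deal with this. The true instance is consistent with the data, so it must violate (3) when a stage ends. This bounds $\mu_\star-y$ well enough to pay for the next stage. The idea of ignoring an alternative whose advantage is covered by its own regret allowance also appears in [22, 9].

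Second, (F2) lets us exclude each alternative separately, whereas we must exclude all of them at once. Suppose that an alternative $\nu$ satisfying (3) survives a survey whose budget is somewhat larger than $B^+(\mu)$. At each scale of gaps, $\mu$ and $\nu$ then have comparable numbers of arms, apart from a few that are too rare to be seen. We remove the rare arms of $\mu$ and insert those of $\nu$. The resulting instance is similar to $\nu$, yet more expensive to exclude than $B(\mu)$. This contradicts (F2).

**Theorem 1.** *If $B$ is a feasible benchmark, then `Audit` satisfies*
$$
R_T(\mu)\le C(\log T)^8\,B^+(\mu)\qquad\text{for every }\mu\in[0,1]^n.
$$

**Remark 1.** We have not optimized the constants or the exponent 8. The stopping test searches over all instances, and we make no claim of computational efficiency. Because of the rounding, the data take countably many values, so $B$ need not be measurable.

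## 4 Lower bound and the two-instance theorem

### 4.1 Lower bound

**Theorem 2.** *Fix any algorithm, and let $r(\mu)$ be its regret averaged over all relabelings of $\mu$.*

1. *For every $\mu$, we have $H(\mu)\le22\max\{r(\mu),D(\mu)\}$.*
2. *If $a=\mu'_\star-\mu_\star\ge2/\sqrt T$, then $r(\mu)\ge X(\mu,\mu')/80$ or $r(\mu')\ge aT/3$.*

To interpret the second part, obtain $\mu'$ by raising one best arm of $\mu$ by $a$. Then $X(\mu,\mu')=\sum_j\Delta_j/(a+\Delta_j)^2$, a finite-horizon form of the Lai–Robbins sum. If half of the arms of $\mu$ are best and the others have gap $a$, we recover the trade-off in [29].

### 4.2 Two instances suffice

**Definition 3.** The *price* $\rho(B)$ of a benchmark is the infimum of all $\rho\ge1$ such that some algorithm has $R_T\le\rho B$ on every instance. The *pairwise price* $\rho_2(B)$ is the infimum of all $\rho\ge1$ such that, for every two instances, some algorithm has $R_T\le\rho B$ on all relabelings of those two. That algorithm may depend on the pair.

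**Theorem 3.** *For every $n$, every $T\ge3$ and every $\kappa$-stable benchmark $B$,*
$$
\frac{\Phi(B)}{80}\ \le\ \rho_2(B)\ \le\ \rho(B)\ \le\ C\kappa(\log T)^8\,\Phi(B).
$$

Thus formula (1) gives the price of every stable benchmark. One instance would not suffice: the benchmark $\sqrt{Tn/m_\mu(0)}$ is achievable up to logarithmic factors on each instance separately, but has polynomial price [29].

**Remark 2.** The result also has a form without stability. For any algorithm, Theorem 2 shows that $80\max\{r,D\}$ is feasible. Given this input, `Audit` matches on every $\mu$, up to $C(\log T)^8$, the worst value of $\max\{r,D\}$ over instances similar to $\mu$.

**Corollary 1.** *Consider any family of $\kappa$-stable benchmarks, finite or infinite. Suppose that for every two of them some algorithm achieves both. Then a single algorithm achieves all of them, up to the factor $C\kappa(\log T)^8$.*

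Some regularity is needed for these conclusions.

**Proposition 1.** *For arbitrarily large $T$, there are $n$ and a benchmark $B$ with $\rho_2(B)\le C\log T$ and $\rho(B)\ge T^{1/6}/40$.*

## 5 Applications

### 5.1 Pareto optimal rates

For $\alpha\in[0,1]$ and $\gamma\in[0,\infty]$, let $\mathcal H_T(\alpha,\gamma)$ consist of the instances, of any size, with $n/m_\mu(0)\le2T^\alpha$ and all positive gaps at least $T^{-\gamma}/4$. A *rate function* $\theta(\alpha,\gamma)\in[0,1]$ is nondecreasing in both arguments. It is *achievable* if one algorithm, given $n$ and $T$, has regret at most $T^{\theta(\alpha,\gamma)+o(1)}$ on each of these classes.

**Corollary 2.** *A rate function is achievable if and only if*
$$
\theta(0,\gamma')\ \ge\ \alpha+\min\{\gamma,\ \gamma',\ 1-\theta(\alpha,\gamma)\}\tag{4}
$$
*for all $\alpha,\gamma,\gamma'$ with $\theta(\alpha,\gamma)<1$.*

For rates that ignore the gap, (4) reads $\theta(\alpha)\ge\min\{1+\alpha-\theta(0),1\}$. Its minimal nondecreasing solutions form the frontier of [29]. For $\gamma=\gamma'=0$, it says that a sublinear rate at hardness $\alpha$ costs $T^\alpha$ on the easiest instances, in line with [10].

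### 5.2 Learning with extra information

Write $\bar H=\max\{H,D\}$. By Theorem 2, even a learner that knows all the means up to relabeling has regret of order at least $\bar H$, apart from the comparison cost. Each of the following much weaker kinds of knowledge is enough to match it.

**Corollary 3.** *Fix $v\in[0,1]$ and $h,\Gamma\ge1$. There are algorithms whose regret is at most:*

1. *$C(\log T)^8\,\bar H(\mu)$ on every $\mu$ with $\mu_\star=v$;*
2. *$C(\log T)^8\,h$ on every $\mu$ with $\bar H(\mu)\le h$;*
3. *$C\Gamma^{10}(\log T)^8\,\bar H(\mu)$ on every $\mu$ that is $\Gamma$-doubling, meaning that $m_\mu(2\delta)\le\Gamma m_\mu(\delta)$ for all $\delta>0$.*

Since $\bar H\le2\sqrt{Tn/m_\mu(0)}$, part 1 contains the guarantee of [29] for known $\mu_\star$, up to logarithmic factors. Part 2 shows that the minimax regret of any permutation-invariant class is determined by a single instance, up to logarithmic factors and the comparison cost. Part 3 needs no knowledge of $\mu_\star$. It covers the polynomial profiles $\Delta_i=((i-1)/n)^{1/\beta}$ for all $0<\beta\le\log_2\Gamma-1$ at once. Doubling plays the role that self-similarity plays in [16].

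## 6 Conclusion

We characterized the achievable stable regret bounds for unstructured bandits, up to a polylogarithmic factor that is independent of the number of arms. A bound is achievable when each instance can pay for its own search and each pair passes one explicit test.

The characterization does not resolve logarithmic factors, such as the $\log T$ of Lai and Robbins. Nor does it cover bounds below the comparison cost $D$, which arise when almost all arms are best [18, 19]. We leave these questions, and efficient implementation, open.

## A Omitted proofs for Section 3

Fix a feasible $B$ and a true instance $\mu$ with $B^+(\mu)<\infty$. We drop the subscript $\mu$ from $F$, $m$ and $W$. Let $b_\star$ be the smallest power of two that is at least $10^4(\log T)^2B^+(\mu)$, and put $\eta_t=\max\{b_\star,\sqrt t\}/t$.

We use two elementary facts. First, for any instance $\nu$, any $z\ge H(\nu)$ and any $\delta\ge0$,
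$$
m_\nu(\delta)\le(1+z\delta)\,m_\nu(z/T).\tag{5}
$$
Indeed, the minimizer $\varepsilon$ in $H(\nu)$ is at most $z/T$, and the number of gaps in $(\varepsilon,\delta]$ is at most $\delta\sum_{\Delta_i>\varepsilon}1/\Delta_i\le\delta z\,m_\nu(\varepsilon)$.

Second, for $t\le T$ and any gap $\Delta$ of $\mu$,
$$
\Delta\le128\eta_t\quad\Longrightarrow\quad t\Delta\lesssim b_\star.\tag{6}
$$
This is immediate if $b_\star\ge\sqrt t$. Otherwise $\Delta\le128/\sqrt t$, so $t\Delta\lesssim\min\{1/\Delta,T\Delta\}\le D(\mu)\le b_\star$.

### A.1 The good event

**Lemma 1.** *With probability at least $1-1/T$, every estimate $\hat x$ at depth $j$ is within $2^{-j}/16$ of the true mean, and in every pass every prefix of the sequence of drawn means is typical for $\mu$.*

*Proof.* There are at most $T$ averages. Conditionally on the past, each errs by more than $2^{-j}/32$ with probability at most $2e^{-\ell/2048}$. Rounding adds at most $2^{-j}/32$.

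There are at most $T$ passes, each with at most $T$ draws. Generate the drawn means by applying the quantile function of $F$ to independent uniform variables on $[0,1]$. The preimage of an interval $I$ is an interval of length $F(I)$. It can be approximated from inside and outside, within length $2/T$, by intervals with endpoints in $T^{-1}\mathbb Z$.

For a binomial variable $Z$, Markov's inequality applied to $e^{Z}$ and $e^{-Z}$ gives
$$
\mathbb P(Z>2\mathbb EZ+z)\le e^{-z},\qquad\mathbb P(\mathbb EZ>2Z+z)\le e^{-z/2}.
$$
Take $z=\ell-4$ and a union bound over passes, prefixes and grid intervals. The total failure probability is at most $2Te^{-\ell/2048}+2T^2(T+1)^2e^{-(\ell-4)/2}\le1/T$. ∎

We work on this event for the rest of Appendix A. On it, $y$ never exceeds the champion's mean, and $\mu$ is consistent with every completed survey.

### A.2 The cost and size of a survey

Consider a survey with input $(y,b,K)$ in stage $t$, so that $\eta=2^{-K}$. Define
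$$
I_j=\{x:\tfrac{15}{16}2^{-j}\le y-x<\tfrac{17}82^{-j}\}\quad(0\le j<K),\qquad I_K=\{x:y-x<\tfrac{17}82^{-K}\}.
$$
The labeling rule implies that a draw with label $j$ has its mean in $I_j$, and that an unlabeled draw in pass $k$ has its mean in $\bigcup_{j>k}I_j$. Also, $I_j$ and $I_{j'}$ are disjoint when $|j-j'|\ge2$.

**Lemma 2.** *(a) If $b\le b_\star$ and $\mu_\star-y\le64\eta_t$, then the sum of the gaps over all pulls of the survey is $\lesssim(\log T)^4b_\star$. This holds even if the horizon interrupts the survey.*

*(b) In a completed survey, $P_k\ge1/(4\Psi_k)$ for all $k$, where*
$$
\Psi_k=\max_{0\le j\le K}\frac{F(I_j)}{q_j4^{(j-k)_+}}.
$$

*Proof.* (a) We split the draws of pass $k$ into groups $j=0,\dots,K$, such that group $j$ has its means in $I_j$ and receives $\lesssim\ell4^jq_j$ pulls.

At most $q_j$ draws have label $j$, and each uses at most $2\ell4^j$ pulls. Put them in group $j$. A draw interrupted at some depth has its mean in an $I_j$ with $j$ at least that depth. Put it in that group.

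Put each unlabeled draw in a group $j>k$ such that $I_j$ contains its mean. To count these draws, let $j'=\min\{j+1,K\}$. In the earlier pass $j'$, every draw with mean in $I_j$ received one of the labels $j-1,j,j+1$. There were thus at most $4q_j$ of them, and (2) gives $P_{j'}F(I_j)\le9q_j$. Pass $k$ makes at most $4^{j'-k}P_{j'}$ draws. By (2) again, $\lesssim4^{j-k}q_j$ of them have mean in $I_j$. Each uses at most $2\ell4^k$ pulls, as required.

Group $j$ therefore receives $\lesssim\ell L(4^j+b2^j)$ pulls. Since $2^j\le1/\eta=\min\{t/b,\sqrt t\}$, this is also $\lesssim\ell Lt$. Let $\Delta$ be the largest gap in the group, so that $\Delta\le64\eta_t+3\cdot2^{-j}$.

- If $\Delta\le128\eta_t$, the group costs $\lesssim\ell Lt\Delta\lesssim\ell Lb_\star$ by (6).
- Otherwise $2^j\le6/\Delta$. Moreover $\Delta>T^{-1/2}$, so $1/\Delta\le D(\mu)$. The group costs $\lesssim\ell L(1/\Delta+b)\lesssim\ell Lb_\star$.

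Summing over $K+1$ passes and $K+1$ groups proves (a).

(b) We use downward induction on $k$. If pass $k$ ends by reaching quota $j$, then $j\le k$ and $q_j\le2P_kF(I_j)+\ell$. Since $q_j\ge2\ell$, we get $P_k\ge q_j/(4F(I_j))\ge1/(4\Psi_k)$. Otherwise $P_k=4P_{k+1}\ge1/\Psi_{k+1}\ge1/(4\Psi_k)$. ∎

### A.3 A large survey excludes all alternatives

**Lemma 3.** *If a survey with $b=b_\star$ starts with $\mu_\star-y\le64\eta_t$ and is completed, then stage $t$ ends after it.*

*Proof.* Here $\eta=\eta_t$. Let $y$ denote the input level and $y^+$ the updated level. Every arm with mean in $I_j$ has gap at most $67\cdot2^{-j}$. If $j<K$, its gap is also at least $\frac{15}{16}2^{-j}$.

**Step 1: the survey finds a good arm.** By (F1), $H(\mu)\le b$, and $b/T\le\eta$. So (5) gives
$$
nF(I_j)\le(1+67b2^{-j})\,m(\eta)\le68\,m(\eta)\,q_j/L.
$$
By Lemma 2(b), $P_K\,m(\eta)/n\ge L/272>\ell$. By (2), pass $K$ therefore draws an arm with gap at most $\eta$. If its label is less than $K$, its mean is below $y$. Otherwise its recorded interval has length $\eta/8$. In both cases $y^+\ge\mu_\star-2\eta$.

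Suppose now, for a contradiction, that a consistent $\nu$ satisfies (3) with the level $y^+$. Put $v=\nu_\star$ and $a=v-\mu_\star$. Then
$$
a>14\eta\ge14/\sqrt t,\qquad at>14B^+(\nu).\tag{7}
$$

**Step 2: comparing the two instances.** Define $s\ge0$ by $2^{-s-1}<a\le2^{-s}$. By (7), $s\le K-4$. Partition the real line into $p=s+3\le\log T$ intervals, called *shells*:

- shell $0$ is $\{x:v-x>1/2\}$;
- shell $k$ is $\{x:2^{-k-1}<v-x\le2^{-k}\}$, for $1\le k\le s+1$;
- shell $s+2$ is $\{x:v-x\le2^{-s-2}\}$.

Let $f_k$ and $g_k$ be the numbers of arms of $\mu$ and of $\nu$ in shell $k$. Put $\bar f_k=f_{k-1}+f_k+f_{k+1}$ and define $\bar g_k$ likewise, counting nonexistent shells as empty. Note that $f_{s+1}=f_{s+2}=0$ and $g_{s+2}\ge1$.

Consider a draw in pass $k\le s+2$. Let $x$ be its true mean, and let $x'$ be the point of its interval that witnesses the consistency of $\nu$. Either the draw reached depth $k$, or it has a label $j$ with $2^{-j}\le\frac{16}{15}(y-x)$. Since $y\le v$, in both cases
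$$
|x-x'|\le\tfrac17\max\{2^{-k},v-x\}.
$$
Hence, if one of $x,x'$ lies in shell $k$, the other lies in shell $k$ or an adjacent one. Applying (2) to both sequences gives
$$
g_k\le4\bar f_k+e_k,\qquad f_k\le4\bar g_k+e_k,\qquad\text{where }e_k=3\ell n/P_k.\tag{8}
$$
In particular, $g_{s+2}\le e_{s+2}$.

**Step 3: bounding the errors.** Put $W_k=W(2^{-k})$ and $w_k=W_k/b$, so that $w_k\le w_{k+1}\le4w_k$. We claim that
$$
e_k\le w_k\qquad(0\le k\le s+2).\tag{9}
$$
For $j<K$, each arm with mean in $I_j$ contributes at least $2^j4^{-(j-k)_+}/5000$ to $W_k$, and $q_j\ge Lb2^{-j}$. For $j=K$, we have $q_K\ge L\max\{1,b\eta\}\ge Lt\eta^2$. Writing $M=nF(I_K)$, Lemma 2(b) and the choice of $L$ give
$$
e_k\le12\ell n\Psi_k\le10^{-4}\max\{w_k,\ M4^k/t\}.\tag{10}
$$
The function $\delta^2W(\delta)$ is nondecreasing, so $4^{-k}w_k\ge4^{-s-2}w_{s+2}$. It therefore suffices to show that $M4^{s+2}/t\le w_{s+2}$.

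Suppose not. Then $M>0$, and (10) gives $e_k\le0.0016\,M/(ta^2)$ for every $k\le s+2$. By (7), $ta^2>196$. The $M$ arms in $I_K$ have gaps at most $67\eta<5a$, so they lie in shells $s-3,\dots,s$. Summing (8) over these shells yields $M\le12\,m_\nu(32a)+M/2$.

On the other hand, (F1) and (7) give $H(\nu)\le at/14$. Apply (5) with $z=at/14$, for which $z/T\le2^{-s-2}$. We obtain
$$
\frac M{24}\le m_\nu(32a)\le3ta^2g_{s+2}\le3ta^2e_{s+2}\le0.005\,M.
$$
This is impossible, so (9) holds. It also follows that $w_{s+2}\ge g_{s+2}\ge1$, so $W$ is positive.

**Step 4: building a hybrid instance.** Let $h\le s$ be the shell whose arms contribute most to $W_{s+2}$. They contribute at least $W_{s+2}/p$. An arm of $\mu$ in this shell, with gap $\Delta$, satisfies
$$
2^{-h}+\Delta\le2a+3\Delta\le8(2^{-s-2}+\Delta).
$$
Since $2^{-s-2}\ge T^{-1/2}$, each arm contributes at most $D(\mu)$ to $W_{s+2}$. Consequently,
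$$
W_h\ge\frac{W_{s+2}}{64p},\qquad f_h\ge\frac{W_{s+2}}{pD(\mu)}\ge200\,p\,w_{s+2}.\tag{11}
$$

Call shell $k$ *$\mu$-light* if $f_k\le2w_k$, and *$\nu$-light* if $g_k\le100w_k$. Otherwise call it $\mu$-heavy or $\nu$-heavy, respectively. Shell $h$ is $\mu$-heavy and shell $s+2$ is $\nu$-light. By (11), each of the two instances has at most $f_h/2$ arms in its light shells.

Obtain $\mu'$ from $\mu$ by two changes.

1. For each arm of $\nu$ in a $\nu$-light shell, choose a distinct arm of $\mu$ in shell $h$ and give it that arm's mean. Call these arms *copies*.
2. Give each arm of $\mu$ in a $\mu$-light shell a mean that occurs in shell $h$ of $\mu$.

The best arms of $\nu$ are copied, so $\mu'_\star=v$. We show that $\mu'$ is similar to $\nu$.

Let $f'_k$ count the arms of $\mu'$ in shell $k$ that are not copies, and define $\bar f'_k$ as before. Then $f'_k=0$ for $\mu$-light shells, and $f_k/2\le f'_k\le2f_k$ for $\mu$-heavy shells. For a $\mu$-heavy shell, (8) and (9) give $f_k\le4\bar g_k+f_k/2$. Hence
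$$
f'_k\le16\bar g_k\qquad\text{for every }k.
$$
For a $\nu$-heavy shell, we separate the $\mu$-light and $\mu$-heavy terms of $\bar f_k$ to get
$$
g_k\le8\bar f'_k+8(1+1+4)w_k+w_k\le8\bar f'_k+g_k/2,\qquad\text{so}\qquad g_k\le16\bar f'_k.
$$

The counts $f'_k$ vanish for $k>s$, and $\nu$-heavy shells have $k\le s+1$. So these two comparisons involve only shells $k\le s+1$, in which the gaps of $\mu'$ and $\nu$ lie in $(2^{-k-1},2^{-k}]$. If such a range meets $[x_1,x_2]$, then it and its neighbors lie in $[x_1/4,4x_2]$. Summing over these shells costs a factor of at most $3\cdot16=48$ in either direction. The copies match the remaining arms of $\nu$ exactly. Thus $\mu'$ and $\nu$ are similar.

**Step 5: the hybrid violates (F2).** By similarity and (7), $B(\mu')\le B^+(\nu)<aT$ and $a\ge2/\sqrt T$. So (F2) requires $X(\mu,\mu')\le B(\mu)$.

Each changed arm moves between shell $h$ and some shell $k$, and at most $102w_k$ arms do so for each $k$. Such an arm has $\delta_i\le\max\{2^{-h},2^{-k}\}$. By (11),
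$$
W(\delta_i)\ge\min\{W_h,W_k\}\ge W_k/(64p).
$$
It follows that
$$
\frac1{X(\mu,\mu')}\le\sum_{k=0}^{s+2}102w_k\cdot\frac{64p}{W_k}=\frac{6528\,p^2}{b_\star}<\frac1{B(\mu)}.
$$
This is the desired contradiction. ∎

### A.4 Proof of Theorem 1

We show by induction that $\mu_\star-y\le64\eta_t$ throughout stage $t$. This is trivial for $t=1$.

Assume it for stage $t$. By Lemma 3, the stage uses only budgets $b\le b_\star$. If the stage ends before the horizon, the consistent instance $\mu$ violates (3). Hence
$$
\mu_\star-y\le16\max\{\eta,B^+(\mu)/t\}\le16\eta_t\le64\eta_{4t}.
$$
Since $y$ never decreases, this completes the induction.

There are $\lesssim\log T$ stages. Each has $\lesssim\log T$ surveys, because $b\le t$. By Lemma 2(a), all surveys together cost $\lesssim(\log T)^6b_\star$.

If the last stage is completed, it has $t>T/4$, and the champion's gap is at most $16\eta_t$. By (6), the remaining rounds cost $\lesssim b_\star$. The failure of the good event adds at most $1$ to the regret. Substituting the value of $b_\star$ proves the theorem. ∎

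## B Omitted proofs for Section 4

### B.1 Proof of Theorem 2

Apply a uniformly random permutation to the labels before running the algorithm. The resulting algorithm is symmetric and has regret $r(\mu)$ on $\mu$. Let $N_i(t)$ count its pulls of arm $i$ up to round $t$, and write $N_i=N_i(T)$.

We use the divergence decomposition [24, Chapter 15]: for a stopping time $\tau\le T$, the laws of the history up to $\tau$ under $\mu$ and $\mu'$ have Kullback–Leibler divergence
$$
\tfrac12\sum_i(\mu_i-\mu_i')^2\,\mathbb E_\mu N_i(\tau).
$$

**Lemma 4.** *If $\delta>0$ and $|\mu_i-\mu_j|\le\delta$, then $\mathbb E_\mu\min\{1,\delta^2N_i\}\le10\,\delta^2\,\mathbb E_\mu N_j$.*

*Proof.* Assume $i\ne j$, since the other case is trivial. Put $k=\max\{1,\lfloor\delta^{-2}\rfloor\}$ and $Z=\min\{N_i,k\}/k$. Then $k(\mu_i-\mu_j)^2\le1$, $1/k\le2\delta^2$, and $Z\ge\min\{1,\delta^2N_i\}$.

Let $\tilde\mu$ be $\mu$ with arms $i$ and $j$ exchanged. Stop at the $k$-th pull of arm $i$, or at $T$. The stopped history determines $Z$, and its divergence satisfies
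$$
\mathrm{KL}\le\tfrac12\mathbb E_\mu Z+\mathbb E_\mu N_j/(2k).
$$
By symmetry, $\mathbb E_{\tilde\mu}Z\le\mathbb E_\mu N_j/k$. The Donsker–Varadhan inequality gives
$$
\mathbb E_\mu Z\le\mathrm{KL}+\log\mathbb E_{\tilde\mu}e^Z\le\mathrm{KL}+(e-1)\,\mathbb E_{\tilde\mu}Z.
$$
Rearranging yields $\mathbb E_\mu Z\le(2e-1)\mathbb E_\mu N_j/k\le10\delta^2\mathbb E_\mu N_j$. ∎

*Proof of part 1.* Put $\varepsilon=2\max\{r(\mu),D(\mu)\}/T$. Arms with gap above $\varepsilon$ receive at most $T/2$ pulls in expectation. So some arm $i$ has $\Delta_i\le\varepsilon$ and $\mathbb E_\mu N_i\ge T/(2m_\mu(\varepsilon))$.

If $\Delta_j>\varepsilon$, then $T\Delta_j>D(\mu)$, which forces $\Delta_j^2>1/T$. Lemma 4 with $\delta=\Delta_j$ gives
$$
10\Delta_j^2\,\mathbb E_\mu N_j\ge\mathbb E_\mu N_i/T\ge\frac1{2m_\mu(\varepsilon)}.
$$
Divide by $\Delta_j$ and sum over these $j$. This gives $H(\mu)\le\varepsilon T+20r(\mu)$, as required.

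*Proof of part 2.* Let $S=\{i:\mu_i\ne\mu'_i\}$ and assume $r(\mu)<X(\mu,\mu')/80$. For $i\in S$, we have
$$
\max\{a+\Delta_i,\ |\mu_i-\mu_i'|\}\le\delta_i\le1.
$$
For any arm $j$, Lemma 4 with $\delta=\delta_i+\Delta_j$ gives
$$
\mathbb E_\mu\min\{1,\delta_i^2N_i\}\le10(\delta_i+\Delta_j)^2\,\mathbb E_\mu N_j.
$$
Multiply by $\Delta_j/(\delta_i+\Delta_j)^2$ and sum over $j$. We get $\mathbb E_\mu\min\{1,\delta_i^2N_i\}\le10r(\mu)/W_\mu(\delta_i)$. So $V_t=\sum_{i\in S}\delta_i^2N_i(t)$ satisfies
$$
\mathbb E_\mu\min\{1,V_T\}\le10r(\mu)/X(\mu,\mu')<1/8.
$$

Let $\tau$ be the first time that $V_t\ge1$, or $T$ if there is none. Then $V_\tau\le2\min\{1,V_T\}$, so the divergence up to $\tau$ is at most $1/8$. Pinsker's inequality gives $\mathbb P_{\mu'}(V_T<1)\ge7/8-1/4=5/8$.

On this event, the arms in $S$ receive fewer than $a^{-2}\le T/4$ pulls. Every other arm has gap at least $a$ in $\mu'$. Hence $r(\mu')\ge\frac58\cdot\frac34\,aT\ge aT/3$. ∎

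### B.2 Proofs of Theorem 3 and Corollary 1

Suppose that an algorithm has $R_T\le\rho B$ on all relabelings of $\mu$ and $\mu'$, with $\rho\ge1$. Then $\max\{r,D\}\le\rho B$ at both instances. By Theorem 2, their terms in (1) are at most $80\rho$. Hence $\Phi(B)\le80\rho_2(B)$.

The inequality $\rho_2(B)\le\rho(B)$ is immediate. The last inequality is Theorem 1 applied to the feasible benchmark $\Phi(B)B$.

For the corollary, let $B$ be the pointwise infimum of the family. It is a $\kappa$-stable benchmark. Given two instances and $\rho>1$, choose for each instance a member of the family that is at most $\rho B$ there. Some algorithm achieves both members. So $\rho_2(B)=1$, and Theorem 3 applies. ∎

### B.3 Proof of Proposition 1

Let $J\ge32$ be an integer, and put $\sigma=J^4$, $n=(J+1)\sigma$ and $T=Jn$. The instance $\mu^0$ has $J+1$ clusters of $\sigma$ arms each. Cluster $0$ has mean $1/2$, and cluster $j\ge1$ has mean $j/(4J)$.

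For $j\ge1$, obtain $\mu^j$ by raising cluster $j$ by $J^{-2}$ and then setting one of its means to $1$. Let $B=\sigma$ on relabelings of $\mu^0$, let $B=n$ on relabelings of each $\mu^j$, and let $B=\infty$ elsewhere.

*Pairs.* All positive gaps are at least $1/4$, so UCB has regret $\lesssim n\log T$ on every $\mu^j$. It remains to treat the pairs $\mu^0,\mu^j$.

Draw random arms and estimate each to within $1/(16J)$, until members of clusters $0$ and $j$ have been found. This takes $\lesssim J^3\log T$ pulls in expectation. Estimate the member of cluster $j$ to within $J^{-2}/4$, using $\lesssim\sigma\log T$ pulls. If it is not shifted, commit to the member of cluster $0$; otherwise run UCB. All estimates are accurate with probability at least $1-1/T$. Thus $\rho_2(B)\lesssim\log T$.

*All instances together.* Suppose that $R_T(\mu^0)\le J\sigma/32$. Then some cluster $j\ge1$ receives at most $\sigma/8$ pulls in expectation, and one of its arms receives at most $1/8$. Relabel $\mu^j$ so that this is the arm with mean $1$.

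The divergence between the histories under $\mu^0$ and $\mu^j$ is at most $\frac12(\sigma^{-1}\cdot\sigma/8+1/8)=1/8$. By Pinsker's inequality, with probability at least $5/8$ under $\mu^j$ the best arm is never pulled. So $R_T(\mu^j)\ge T/4=JB(\mu^j)/4$. We conclude that $\rho(B)\ge J/32\ge T^{1/6}/40$. ∎

## C Omitted proofs for Section 5

### C.1 Basic estimates

**Lemma 5.** *(a) Between similar instances, the quantities $m_\mu(0)$, the smallest positive gap, $D$, $\sum_{\Delta_i>0}1/\Delta_i$ and $H$ change by factors of at most $50$, $4$, $4$, $200$ and $10^4$, respectively.*

*(b) If $\delta\ge\max\{H(\mu)/T,T^{-1/2}\}$, then $W_\mu(\delta)\le H(\mu)\,m_\mu(\delta)$.*

*(c) Let $a=\mu'_\star-\mu_\star\ge T^{-1/2}$ and $S=\{i:\mu_i\neq\mu_i'\}$. Then*
$$
X(\mu,\mu')\le\frac{W_\mu(a)}{|S|}\le D(\mu)+\frac1{|S|}\sum_{j\notin S,\ \Delta_j>0}\frac1{a+\Delta_j}.
$$
*If also $aT>H(\mu')$, then $X(\mu,\mu')\le D(\mu)+H(\mu')$.*

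*Proof.* (a) The first three claims follow by taking $x_1=x_2$ in Definition 1. For any $\varepsilon\ge0$,
$$
\sum_{\Delta'_i>4\varepsilon}\frac1{\Delta'_i}=\int_0^\infty\frac{\#\{i:\Delta'_i\in(4\varepsilon,x]\}}{x^2}\,dx\le50\int_0^\infty\frac{\#\{i:\Delta_i\in(\varepsilon,4x]\}}{x^2}\,dx=200\sum_{\Delta_i>\varepsilon}\frac1{\Delta_i}.
$$
Together with $m_{\mu'}(4\varepsilon)\ge m_\mu(\varepsilon)/50$, this proves the last two.

(b) Let $\varepsilon$ be the minimizer in $H(\mu)$, so $\varepsilon\le\delta$. An arm with $\Delta_j\le\varepsilon$ contributes at most $\varepsilon T$ to $W_\mu(\delta)$, and any other arm contributes at most $1/\Delta_j$. The total is at most $m_\mu(\varepsilon)H(\mu)$.

(c) The first inequality holds because $\delta_i\ge a$. For the second, each arm in $S$ contributes at most $D(\mu)$ to $W_\mu(a)$.

An arm $j\notin S$ has gap $a+\Delta_j\ge a$ in $\mu'$. If $aT>H(\mu')$, the minimizer $\varepsilon'$ in $H(\mu')$ is less than $a$. Then $m_{\mu'}(\varepsilon')\le|S|$, and the sum over $j\notin S$ is at most $m_{\mu'}(\varepsilon')H(\mu')$. ∎

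### C.2 Proof of Corollary 2

*Necessity.* Fix $\alpha,\gamma,\gamma'$ with $\theta=\theta(\alpha,\gamma)<1$. For small $\xi>0$, put
$$
x=\min\{\gamma,\gamma',1-\theta-\xi,\tfrac12-\xi\},\qquad a=T^{-x}/4,\qquad n=2\lfloor T^\alpha\rfloor.
$$
Let $\mu$ have half of its means equal to $1/2$ and half equal to $1/2-a$. Obtain $\mu'$ by raising one best arm by $a$. Then $\mu\in\mathcal H_T(0,\gamma')$, $\mu'\in\mathcal H_T(\alpha,\gamma)$, and $X(\mu,\mu')=n/(8a)$.

For large $T$, we have $a\ge2/\sqrt T$ and $r(\mu')<aT/3$. Theorem 2 then gives $\theta(0,\gamma')\ge\alpha+x$. Letting $\xi\to0$ proves (4) with an extra term $1/2$ in the minimum. This term is redundant. If $\min\{\gamma,1-\theta\}>1/2$, the choice $\gamma'=\gamma$ would give $\theta\ge\theta(0,\gamma)\ge1/2$, a contradiction.

*Sufficiency.* Let $\mathcal H'_T(\alpha,\gamma)$ be the larger class with $n/m_\mu(0)\le100T^\alpha$ and positive gaps at least $T^{-\gamma}/16$. It contains every instance similar to a member of $\mathcal H_T(\alpha,\gamma)$. For a large universal constant $C_0$, define
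$$
B(\mu)=C_0\inf\{T^{\theta(\alpha,\gamma)}:\ \theta(\alpha,\gamma)<1,\ \mu\in\mathcal H'_T(\alpha,\gamma)\}.
$$

Taking $\gamma'=\gamma$ in (4) shows that $\theta(\alpha,\gamma)\ge\min\{\alpha+\gamma,(1+\alpha)/2\}$. The choices $\varepsilon=0$ and $\varepsilon=T^{(\alpha-1)/2}$ show that $\bar H\lesssim T^{\min\{\alpha+\gamma,(1+\alpha)/2\}}$ on $\mathcal H'_T(\alpha,\gamma)$. So $B$ is a benchmark satisfying (F1).

For (F2), suppose that $aT>B(\mu')$. Then $\mu'\in\mathcal H'_T(\alpha,\gamma)$ for some $(\alpha,\gamma)$ with $\theta=\theta(\alpha,\gamma)<1$ and $a>T^{\theta-1}$. Let $(\alpha',\gamma')$ be any pair with $\mu\in\mathcal H'_T(\alpha',\gamma')$.

The set $S$ contains the best arms of $\mu'$, so $|S|\ge nT^{-\alpha}/100$. For $j\notin S$ with $\Delta_j>0$, the number $a+\Delta_j$ is a positive gap of $\mu'$ that exceeds both $a$ and $\Delta_j$. By Lemma 5(c) and (4),
$$
X(\mu,\mu')\le D(\mu)+1600\,T^{\alpha+\min\{\gamma,\gamma',1-\theta\}}\le C_0T^{\theta(\alpha',\gamma')}.
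$$
Taking the infimum gives $X(\mu,\mu')\le B(\mu)$. Thus $B$ is feasible.

Finally, $B^+\le C_0T^{\theta(\alpha,\gamma)}$ on $\mathcal H_T(\alpha,\gamma)$ whenever $\theta(\alpha,\gamma)<1$, so Theorem 1 gives the required rate. When $\theta(\alpha,\gamma)=1$, the bound $R_T\le T$ suffices. ∎

### C.3 Proof of Corollary 3

In each case we define a benchmark, equal to $\infty$ outside the stated set, and check that it is feasible. Theorem 1 and Lemma 5(a) then give the result. Condition (F1) is immediate each time, and (F2) only needs checking when both instances lie in the set and $aT>B(\mu')$.

*Part 1.* Take $B=\bar H$ on $\{\mu_\star=v\}$. No pair in this set has $a>0$.

*Part 2.* Take $B=2\cdot10^4h$ on $\{\bar H\le10^4h\}$. If $aT>B(\mu')$, Lemma 5(c) gives $X(\mu,\mu')\le D(\mu)+H(\mu')\le B(\mu)$.

*Part 3.* If $\mu$ is $\Gamma$-doubling and $\nu$ is similar to it, then
$$
m_\nu(2\delta)\le50m_\mu(8\delta)\le50\Gamma^5m_\mu(\delta/4)\le2500\Gamma^5m_\nu(\delta).
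$$
Put $G=2500\Gamma^5$, and take $B=2G^2\bar H$ on the $G$-doubling instances. Consider a pair with $a\ge2/\sqrt T$ and $aT>B(\mu')$.

If $aT<H(\mu)$, then $H(\mu')<H(\mu)$, and Lemma 5(c) gives $X(\mu,\mu')\le2\bar H(\mu)\le B(\mu)$.

Otherwise, note that $S$ contains every arm whose gap in $\mu'$ is less than $a$. Hence
$$
G^2|S|\ge G^2m_{\mu'}(a/2)\ge m_{\mu'}(2a)\ge m_\mu(a)-|S|.
$$
So $m_\mu(a)\le2G^2|S|$. Parts (b) and (c) of Lemma 5 now give
$$
X(\mu,\mu')\le W_\mu(a)/|S|\le2G^2H(\mu)\le B(\mu).\qquad∎
$$
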